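# An Exponential Submartingale for Binary Vertex-Triggering and the Synchronization Time of Pulse-Coupled Oscillators over Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which undirected network is the slowest for the binary vertex-triggering algorithm of Javed, Poveda, and Chen. The $N$ oscillators share a firing probability $p$ and a fixed threshold $r$. We show that every connected undirected graph synchronizes, from every initial condition, within $O(p^{-3}(1-p)^{-\gamma N-1}\ln N)$ periods in expectation, where $\gamma=\max\{r,1/2\}$. For $r\ge 1/2$ and fixed $p$, the star attains this bound up to a polynomial factor. For every $r$, the choice $p=1/N$ gives $O(N^3\ln N)$ periods, which is optimal in the worst case up to a factor $O(\ln^2N)$. Broadcasting with a single coin is essential: for $r\ge1/2$, the worst case for edge-triggering is exponential at $p=1/N$, and is $\Omega(N^4/\ln N)$ for every $p$. The upper bounds rest on a submartingale that does not depend on the graph.

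## I. Introduction

We consider $N$ pulse-coupled oscillators (PCOs), or agents, placed on the vertices of a digraph. With time measured in periods, the state of agent $i$ obeys

$$\tau_i\in[0,1)\implies\dot\tau_i=1,\qquad\qquad \tau_i=1\implies\tau_i^+=0. \tag{1}$$

Each time it resets from $1$, the agent tosses a coin. On heads, which has probability $p\in(0,1)$, it sends a pulse to all of its out-neighbors. A recipient $j$ applies the binary rule

$$\tau_j^+\in\begin{cases}\{0\}&\tau_j<r,\\ \{0,1\}&\tau_j=r,\\ \{1\}&\tau_j>r.\end{cases} \tag{2}$$

This is the *vertex-triggering* algorithm of [1], with a threshold $r\in(0,1)$ common to all agents. Under *edge-triggering* [2], an agent instead tosses an independent coin for each out-edge. Throughout, $q:=1-p$.

Both algorithms synchronize every rooted digraph almost surely [1], [2], and vertex-triggering is motivated in [1] by its smaller number of coins. We ask which undirected network is the slowest for it, and whether the single coin buys speed as well as economy. We obtain the following answers.

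1. For $r\ge1/2$ and fixed $p$, the star is the slowest connected undirected graph up to a polynomial factor, with expected time $q^{-rN}N^{O(1)}$.
2. For every fixed $r$, the worst case over connected undirected graphs is polynomial exactly when $N^{-O(1)}\le p\le O(\ln N/N)$. Its infimum over $p$ is $N^3$, up to logarithmic factors.
3. For $r\ge1/2$, the corresponding infimum for edge-triggering is $\Omega(N^4/\ln N)$. At $p=1/N$, the two algorithms are exponentially far apart.

We also show that the complete graph is extremal for the selection of the final phase, and we extend the upper bound to rooted digraphs whose strongly connected components are undirected.

Several earlier works are related to ours. First, the tail bound of [1] comes from waiting for one prescribed string of coin outcomes. For the values $p=r=1/2$ used in the comparisons there, it gives an expected time of at least order $2^{3N^2\operatorname{dep}(\mathcal G)}$ as its guarantee, where $\operatorname{dep}(\mathcal G)$ is the depth of the graph. On undirected graphs, we replace this by $O(2^{N/2}\ln N)$, and the base $\sqrt2$ is optimal. Deterministic resetting is fast on strongly connected digraphs when $r<1/(N-1)$ [2, Prop. 1]. Our interest is in thresholds that do not shrink with $N$.

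Next, Klinglmayr et al. [3], [4] proved almost sure synchronization for other update rules with stochastic pulse emission. They observed in simulations that incomplete communication can improve performance. Nishimura and Friedman [5] proved convergence with high probability from random initial conditions on sufficiently dense graphs. Lyu [6] showed, for a deterministic finite-state model, that a vertex of large degree can be kept from firing by its neighbors. Our star example is a stochastic version of his mechanism, and the main contribution is the matching upper bound over all graphs.

Finally, martingales are classical in consensus problems. Examples are the voter model [7] and broadcast gossip [8], which preserves the average in expectation. Drift arguments bound the absorption time of the Moran process [9], and we use one in the same way. These results do not apply to (1)–(2), where agents act in a cyclic order, pulses cascade, and a pulse can cancel the recipient's turn.

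Our method is to count the agents that are due to reach $1$ within the next $r$ units of time. We show that $q$ raised to this count is a submartingale when sampled once per period. The reason is a cancellation. Protecting a set of agents from pulses costs a factor $q$ for each neighbor, and the broadcasts of that set then recover a factor $1/q$ from each of the same neighbors. We formalize this with a standard device, a mixture of likelihood ratios.

Section II contains preliminaries. Section III establishes the submartingale property, Section IV bounds the synchronization time, and Section V treats edge-triggering. Section VI concludes.

**Notations.** The cardinality of a set $S$ is $|S|$. Arcs of the circle $\mathbb R/\mathbb Z$ are written as intervals. Constants in asymptotic notation may depend on $r$, and on $p$ only when $p$ is declared fixed.

## II. Preliminaries

### A. Graph Theory

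Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph. For $S\subseteq\mathcal V$, let $\mathcal N(S)$ be the set of vertices with an in-neighbor in $S$. An undirected graph is a digraph in which every edge is bidirectional. A digraph is *rooted* if some vertex has a path to every other vertex. Such vertices are the roots, and they form the *root component*. A digraph is *reciprocal* if every edge inside a strongly connected component is bidirectional. Undirected graphs and acyclic digraphs are reciprocal.

### B. Random Solutions

As in [1], simultaneous jumps are processed one at a time. Their order, and the ties in (2), may be decided by any rule, possibly randomized, that does not look at coins before they are tossed. A *solution* is the process generated by such a rule.

We write $\tau(t)\in[0,1)^N$ for the state after all jumps at time $t$, and $\mathcal F_t$ for the history up to then. An agent is *reset* at time $t$ if it tosses or receives a pulse at that time. In both cases $\tau_i(t)=0$. Consequently, two tosses by one agent are at least $r$ apart.

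The *sync-time* $T^*$ is the first time at which all entries of $\tau(t)$ agree. A solution restarted at a finite stopping time is again a solution. So is its restriction to a set of agents with no incoming edges.

We will use the following elementary bound for $Z\ge0$, $\varepsilon>0$, and $c\ge0$:

$$\mathbb P(Z\le t)\le\varepsilon(t+c)\ \ \forall t\ge0\quad\implies\quad \mathbb E Z\ge\frac1{2\varepsilon}-c. \tag{3}$$

It holds because $Z+c$ stochastically dominates a uniform variable on $[0,1/\varepsilon]$.

### C. Labels and Windows

The *label* of agent $i$ is $\theta_i(t):=t-\tau_i(t)\bmod 1$. It changes only when the agent receives a pulse, and it then becomes $t\bmod1$. This is the label of the agent that began the jumps at time $t$. Thus, the set of labels present in the network can only shrink, and $T^*$ is the first time at which it is a singleton.

A *window* is an arc $J_\alpha:=(\alpha,\alpha+r]$. The agents *due* at time $t$ form the set

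$$B(t):=\{i:\tau_i(t)\ge1-r\}=\{i:\theta_i(t)\in J_t\}. \tag{4}$$

An agent that is reset at time $s$ is not due during $[s,s+1-r)$. The map $t\mapsto B(t)$ is piecewise constant and right-continuous.

## III. Vertex-Triggering over One Period

### A. The Submartingale Property

We now state the first main result.

**Theorem 3.1.** *Let $t$ be a finite stopping time, $B:=B(t)$, $A:=\mathcal V\setminus B$, and $x:=q^{|B|}$. Suppose that:*

*(i) $B$ lies in a set $U$ such that no edge leaves $U$ and every edge inside $U$ is bidirectional;*

*(ii) some edge goes from $A$ to $B$.*

*Then, for every nondecreasing convex function $f$ on $[0,\infty)$,*

$$\mathbb E\big[f(q^{|B(t+1)|})\,\big|\,\mathcal F_t\big]\ \ge\ p\,f(qx)+q\,f\big((1+p^2/q)\,x\big). \tag{5}$$

*In particular, $\mathbb E[q^{|B(t+1)|}\mid\mathcal F_t]\ge q^{|B(t)|}$.*

On a connected undirected graph, (i) holds with $U=\mathcal V$, and (ii) holds whenever $0<|B|<N$.

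*Proof.* We condition on $\mathcal F_t$ throughout. We split the period into a first part $(t,t+r]$ and a second part $(t+r,t+1]$.

*Step 1: A pathwise bound.* Let $L$ be the set of agents of $A$ that receive a pulse during the first part, and let $C:=B\cup L$. An agent of $A$ cannot reach $1$ in the first part by flowing alone. Hence only agents of $C$ toss in the first part, and each does so at most once. Since no edge leaves $U$, induction over the jumps gives $C\subseteq U$.

An agent $u\in A\setminus L$ satisfies $\tau_u(t+r)\ge r$. After time $t+r$, its state exceeds $r$ until its next reset. That reset therefore includes a toss, and it occurs by time $t+1$.

Let $F\subseteq A\setminus L$ be the set of agents for which this toss is heads. Every agent of $(A\setminus L)\cup\mathcal N(F)$ is reset during the second part, so $B(t+1)\subseteq C\setminus\mathcal N(F)$. It follows that

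$$q^{|B(t+1)|}\ge xR,\qquad R:=q^{|L|-|C\cap\mathcal N(F)|}. \tag{6}$$

*Step 2: The cancellation.* At time $t+r$, let every agent of $C$ that has not tossed in the first part toss a dummy coin, in a fixed order. Dummy coins have no effect on the network. Each $v\in C$ now has exactly one outcome $\xi_v\in\{0,1\}$, where $1$ means heads. Let $\mathcal H$ be the history up to time $t+r$, together with the dummy coins.

For $S\subseteq A$, set $\mu(S):=p^{|S|}q^{|A|-|S|}$. Given $\mathcal H$, the coins defining $F$ are independent and have not yet been tossed. Thus $\mathbb P(F=S\mid\mathcal H)=\mu(S)q^{-|L|}$ for every $S\subseteq A\setminus L$. The factor $q^{|L|}$ in (6) cancels, and we obtain

$$\mathbb E[R\mid\mathcal H]=\sum_{S\subseteq A}\mu(S)\,\mathbf 1\{S\cap L=\varnothing\}\,q^{-|C\cap\mathcal N(S)|}.$$

Suppose that $u\in S\cap L$. Then $u$ received a pulse from some $v\in C$ with $\xi_v=1$. The edge $(v,u)$ lies inside $U$, so it is bidirectional, and $v\in\mathcal N(S)$. Hence $S\cap L=\varnothing$ whenever $\xi_v=0$ for all $v\in C\cap\mathcal N(S)$. This gives

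$$\mathbb E[R\mid\mathcal H]\ \ge\ M:=\sum_{S\subseteq A}\mu(S)M_S,\qquad M_S:=\prod_{v\in C\cap\mathcal N(S)}\frac{1-\xi_v}{q}. \tag{7}$$

*Step 3: The mean and the spread of $M$.* List the agents of $C$ as $v_1,v_2,\dots$ in the order of their real or dummy tosses. Each $v_j$ is determined before its coin is revealed, and each factor $(1-\xi_{v_j})/q$ has conditional mean one. The partial products of $M_S$ therefore form a martingale with at most $N$ steps. Hence $\mathbb EM_S=1$ for every $S$, and $\mathbb EM=1$.

By (ii), there is a first index $\sigma$ with $v_\sigma\in\mathcal N(A)$. The outcome $\xi:=\xi_{v_\sigma}$ is heads with probability $p$. Before step $\sigma$, all partial products equal one.

Condition on the history through step $\sigma$, and suppose that $\xi=1$. The conditional mean of $M_S$ is then $0$ if $v_\sigma\in\mathcal N(S)$, and $1$ otherwise. Since $v_\sigma$ has an in-neighbor in $A$, the sets $S$ of the second kind have total $\mu$-measure at most $q$. Therefore

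$$m:=\mathbb E[M\mid\xi=1]\le q,\qquad \mathbb E[M\mid\xi=0]=\frac{1-pm}{q}.$$

By (6), (7), monotonicity, and two applications of Jensen's inequality,

$$\mathbb Ef(q^{|B(t+1)|})\ \ge\ \mathbb Ef(xM)\ \ge\ p f(xm)+qf\Big(x\,\frac{1-pm}{q}\Big).$$

The last expression is convex in $m$ and is smallest at $m=1$. It is thus nonincreasing on $[0,1]$, and replacing $m$ by $q$ gives (5). Taking $f$ to be the identity gives the last claim. ∎

**Remark 3.1.** Step 2 is where vertex-triggering is used. A single tails prevents $v$ from reaching any agent of $S$, however many edges join them. Section V shows that the resulting time bounds fail for edge-triggering.

### B. Selection of the Final Phase

**Corollary 3.2.** *Let $\mathcal G$ be connected and undirected, and let $b:=|B(0)|$. The probability $\pi$ that the final label is the initial label of an agent in $B(0)$ satisfies*

$$\pi\le\frac{1-q^{b}}{1-q^{N}}.$$

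*On the complete graph, equality holds for every initial condition.*

*Proof.* If $B(j)$ is $\varnothing$ or $\mathcal V$ at an integer time $j$, then $B(j+1)=B(j)$, since no new labels appear. Together with Theorem 3.1, this shows that $q^{|B(j)|}$ is a bounded submartingale. Synchronization is almost sure by Theorem 4.1 below. The limit is thus $q^N$ with probability $\pi$, and $1$ otherwise. Hence $q^b\le\pi q^N+1-\pi$, which is the stated bound.

On the complete graph, the first pulse determines the final label. Until then, each agent tosses once per period, and the agents of $B(0)$ go first. Hence $\pi=(1-q^b)\sum_{j\ge0}q^{jN}$. ∎

The bound is the classical fixation probability of $b$ mutants of fitness $1/q$ in the Moran process on a complete graph (see [9]).

## IV. Synchronization Time

### A. An Upper Bound for Reciprocal Digraphs

For real $b\ge0$, define the increasing function

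$$K(b):=\frac{q^{-b-1}-1-(b+1)\ln(1/q)}{p^3}.$$

Since $e^y-1-y\ge y^2/2$ for $y\ge0$, and $\ln(1/q)\ge p$, we have $\tfrac12\le K(b)\le p^{-3}q^{-b-1}$.

**Theorem 4.1.** *Let $\mathcal G$ be a reciprocal rooted digraph. Let $n_0$ be the size of its root component, and let $n_1,\dots,n_m$ be the sizes of its other strongly connected components. For all $p,r\in(0,1)$, every solution from every initial condition satisfies*

$$\mathbb ET^*\le10K(rn_0)+\frac{30\ln n_0}{r}K(n_0/2)+10\lceil1/r\rceil\sum_{i=1}^mK(n_i). \tag{8}$$

The proof empties windows of their labels one after another. We need two lemmas.

**Lemma 4.2.** *Let $\mathcal T$ be either $\mathbb R$ or a finite union of sets $\alpha+\mathbb Z$, and let $b\ge0$. Call $s\in\mathcal T\cap[0,\infty)$ good if $|B(s)|\le b$. Suppose that:*

- *every interval $[t,t+2]$ with $t\ge0$ surely contains a good time;*
- *conditions (i) and (ii) of Theorem 3.1 hold at every good time $s$ with $B(s)\ne\varnothing$.*

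*Then the first time $s\in\mathcal T\cap[0,\infty)$ with $B(s)=\varnothing$ has expectation at most $10K(b)$.*

*Proof.* Let $s_0$ be the first good time, and let $s_{j+1}$ be the first good time in $[s_j+1,\infty)$. These are stopping times with $s_j\le2+3j$. Set $X_j:=q^{|B(s_j)|}$. Either $s_{j+1}=s_j+1$ or $|B(s_j+1)|>b$. In both cases, $X_{j+1}\ge q^{|B(s_j+1)|}$.

Let $x_*:=q^{b+1}$, and define

$$f(x):=\begin{cases}x/x_*-1-\ln(x/x_*)&x\ge x_*,\\0&x<x_*.\end{cases}$$

This function is nondecreasing and convex, and $f(1)=p^3K(b)$.

Let $\nu$ be the first index with $B(s_\nu)=\varnothing$. Since $qX_j\ge x_*$, both arguments of $f$ on the right of (5) are at least $x_*$. The linear terms cancel, so on the event $\{j<\nu\}$,

$$\mathbb E[f(X_{j+1})\mid\mathcal F_{s_j}]-f(X_j)\ \ge\ -p\ln q-q\ln\Big(1+\frac{p^2}{q}\Big)\ \ge\ p\Big(p+\frac{p^2}2\Big)-p^2=\frac{p^3}2.$$

Summing over $j$ and using $0\le f(X_j)\le f(1)$, we obtain $\mathbb E\nu\le2K(b)$. Thus $\mathbb Es_\nu\le2+6K(b)\le10K(b)$. ∎

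**Lemma 4.3.** *Let $\Theta$ be a set of $k\ge2$ points of the circle. If $r>1/2$, assume that $\Theta$ lies in an arc $(a,a+1-r]$. Then there exist $\alpha,\alpha'$, at circular distance at most $1-r$, such that $J_\alpha$ and $J_{\alpha'}$ share no point of $\Theta$ and each contains at least $rk/3$ points of $\Theta$.*

*Proof.* Let $\rho:=\min\{r,1-r\}$. Choose an arc $(a,a+\rho]$ containing the largest possible number $\ell$ of points of $\Theta$. Then $\ell\ge rk$, by averaging if $r\le1/2$ and by assumption otherwise.

If $\ell\ge2$, let $c$ be the $\lfloor \ell/2\rfloor$th point in this arc, and take $\alpha=c-r$ and $\alpha'=c$. The two windows contain $(a,c]$ and $(c,a+\rho]$, respectively. Each therefore contains at least $\lfloor \ell/2\rfloor\ge \ell/3$ points. If $r\le1/2$, the windows are disjoint. If $r>1/2$, their intersection is $(c+1-r,c+r]$. This arc misses $\Theta$, because all points of $\Theta$ are at distance less than $1-r$ from $c$.

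If $\ell=1$, then $r\le1/2$ and $rk\le1$. In this case, take the windows that end at two different points of $\Theta$. ∎

*Proof of Theorem 4.1.* The root component has no incoming edges, so we first treat it on its own. It is a connected undirected graph on $n:=n_0$ vertices, and we may assume $n\ge2$.

*Stage 1: Emptying one window.* The time intervals during which a given agent is due have length at most $r$. They are separated by intervals of length at least $1-r$. Hence the agent is due for a total time of at most $r$ in any interval of length one. It follows that $\int_t^{t+1}|B(s)|\,ds\le rn$ for every $t\ge0$.

Lemma 4.2 thus applies with $\mathcal T=\mathbb R$ and $b=rn<n$. After an expected time of at most $10K(rn)$, some window contains no label. From then on, all labels lie in a half-open arc of length $1-r$.

*Stage 2: Reducing the number of labels.* Suppose that $k\ge2$ labels remain. Choose $\alpha,\alpha'$ by Lemma 4.3, and let $\mathcal T:=(\alpha+\mathbb Z)\cup(\alpha'+\mathbb Z)$. Every interval of length two contains times $s\le s'\le s+1-r$, one from each of these two progressions.

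An agent in $B(s')$ is not reset during $(s,s']$, so it has the same label at both times. No label lies in both windows, and hence $B(s)\cap B(s')=\varnothing$. One of these two sets therefore has at most $n/2$ elements.

By Lemma 4.2, one of the two windows is emptied within an expected time of $10K(n/2)$. At that point, at most $(1-r/3)k$ labels remain. We repeat this step until one label is left. This takes at most $1+(3/r)\ln(n/2)\le(3/r)\ln n$ repetitions, which gives the second term of (8).

*Stage 3: The other components.* Order the components as $\mathcal V_0,\dots,\mathcal V_m$, so that edges between components go from smaller to larger indices. Suppose that $\mathcal V_0\cup\dots\cup\mathcal V_{i-1}$ is synchronized with label $a$. It has no incoming edges, so it keeps this label.

Restrict the network to $\mathcal V_0\cup\dots\cup\mathcal V_i$. The finitely many labels other than $a$ lie in an arc $(a,a+1-\varepsilon]$ with $r\le1-\varepsilon<1$. This arc is a union of at most $\lceil1/r\rceil$ windows, none of which contains $a$.

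For such a window $J_\alpha$ and any $s\in\alpha+\mathbb Z$, we have $B(s)\subseteq\mathcal V_i$. Condition (i) holds with $U=\mathcal V_i$. If $B(s)\neq\varnothing$, condition (ii) also holds, because $B(s)$ is reachable from a root and contains no root. We apply Lemma 4.2 with $\mathcal T=\alpha+\mathbb Z$ and $b=n_i$ to each window in turn. Only the label $a$ then remains, and the expected time spent is at most $10\lceil1/r\rceil K(n_i)$. Summing over $i$ proves (8). ∎

### B. The Slowest Networks and the Choice of $p$

Let $W_N(p)$ be the supremum of $\mathbb ET^*$ over connected undirected graphs with at most $N$ vertices, over initial conditions, and over solutions.

**Theorem 4.4.** *Fix $r\in(0,1)$, and let $\gamma:=\max\{r,1/2\}$.*

*(a) For all $N\ge4$ and $p\in(0,1)$,*

$$\frac{q^{2-rN}}{2N}-1\ \le\ W_N(p)\ \le\ \frac{40\ln N}{r\,p^3}\,q^{-\gamma N-1},$$

*and the lower bound holds on the star. Thus, for $r\ge1/2$ and fixed $p$, the star is slowest up to a factor $O(N\ln N)$.*

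*(b) $W_N(p_N)$ is bounded by a polynomial in $N$ if and only if $1/p_N$ is bounded by a polynomial and $p_N=O(\ln N/N)$. Moreover,*

$$W_N(1/N)=O(N^3\ln N),\qquad\inf_pW_N(p)=\Omega(N^3/\ln N).$$

*(c) For fixed $p$, the worst case over reciprocal rooted digraphs on $N$ vertices is $\Theta(q^{-N})$.*

The lower bounds use the following examples, which are verified in the Appendix.

**Lemma 4.5.** *Let $N\ge4$. Under either vertex-triggering or edge-triggering, each of the following bounds holds for some initial condition and some solution:*

1. *$\mathbb ET^*\ge q^{2-rN}/(2N)-1$ on the undirected star with $N$ vertices.*
2. *$\mathbb ET^*\ge(\lfloor N/2\rfloor-1)^2/(16p)$ on the undirected path with $N$ vertices, provided $p\le1/2$.*
3. *$\mathbb ET^*\ge q^{2-N}/2$ on the digraph consisting of an undirected star with $N-2$ leaves and a root with one edge into its center.*

*Proof of Theorem 4.4.* Item (a) follows from (8) with $m=0$ and from Lemma 4.5(1).

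For (b), the two conditions on $p_N$ are sufficient by the upper bound in (a). They are necessary by Lemma 4.5(2) and by the lower bound in (a), since $1/q\ge e^p$. At $p=1/N$, we have $q^{-N-1}\le8$, which gives the bound $O(N^3\ln N)$.

To bound the infimum, let $N$ be large. If $p\le5\ln N/(rN)$, the path requires time $\Omega(N^3/\ln N)$. For larger $p$, the star requires time $\Omega(N^4)$.

For (c), the lower bound is Lemma 4.5(3). The function $x\mapsto q^{-x}-1$ is superadditive on $[0,\infty)$, so $\sum_iq^{-n_i}\le N+q^{-N}$. The last term of (8) is therefore $O(q^{-N})$. The same holds for the first two terms, because $\gamma<1$. ∎

**Remark 4.1.** For $r<1/2$, the two exponents in (a) differ. The lower one is correct at least when $p\ge q^r$. Indeed, after Stage 1, the first agent to reach $1$ in each period finds all states above $r$. With probability at least $p^N$, all tosses at that instant are heads, and the cascade synchronizes the graph. Hence $W_N(p)\le10K(rN)+p^{-N}$, and $p^{-N}\le q^{-rN}$.

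## V. Comparison with Edge-Triggering

Let $W^{\mathrm e}_N(p)$ be the analogue of $W_N(p)$ for edge-triggering. In both algorithms, an agent that reaches $1$ uses each out-edge with probability $p$. Only the correlation between its edges differs.

**Theorem 5.1.** *Fix $r\ge1/2$. Consider two complete graphs on $n$ vertices each, joined by one undirected edge, and let $p\le1/n$. Then edge-triggering has a solution with*

$$\mathbb ET^*\ge\tfrac14e^{pn^2/300}-2. \tag{9}$$

*Consequently, $W^{\mathrm e}_N(1/N)\ge e^{\Omega(N)}$ and $\inf_pW^{\mathrm e}_N(p)=\Omega(N^4/\ln N)$.*

*Proof.* We may assume $pn^2\ge100$, since otherwise (9) is trivial. Start the first clique at state $0$ and the second at state $1/2$. If $r=1/2$, resolve ties to $0$. Agents with label $0$ then toss at integer times, and agents with label $1/2$ toss at half-integer times. An agent whose label changes does not toss at that instant.

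Let $Y_j$ be the number of agents in the second clique with label $0$ at time $j$. Condition on $\mathcal F_j$, and suppose that $Y:=Y_j\le n/10$. Set

$$c:=pn\le1,\qquad a:=p(n-Y)\in[0.9c,c],\qquad\lambda:=c/30.$$

Let $D$ be the number of these $Y$ agents that receive a pulse at time $j+1/2$. It stochastically dominates a binomial variable with parameters $Y$ and $1-e^{-a}$. At time $j+1$, the number of edges along which label $0$ can spread to a new agent of the second clique is at most

$$(Y-D)(n-Y+D)+1\le Y(n-Y)-D(n-2Y)+1.$$

These edges are used independently. Put $w:=e^\lambda-1\in[\lambda,\lambda+\lambda^2]$ and $\kappa:=\lambda(1+a-pY)\le2\lambda$. Then

$$\mathbb E[e^{\lambda(Y_{j+1}-Y)}\mid D]\le e^{w(aY+p)-\kappa D},\qquad \mathbb Ee^{-\kappa D}\le e^{-Y(1-e^{-a})(\kappa-2\lambda^2)}.$$

For $a\in[0,1]$, we have $1-e^{-a}\le a$ and

$$1-(1+a)e^{-a}=a^2\int_0^1se^{-as}\,ds\ge a^2/4.$$

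Combining these estimates gives

$$\ln\mathbb Ee^{\lambda(Y_{j+1}-Y)}\le2\lambda p-\lambda Ya\Big(\frac a4-pY-3\lambda\Big)\le\lambda\Big(2p-\frac{c^2Y}{50}\Big).$$

Since $pn^2\ge100$, the right side is nonpositive when $Y\ge1$. When $Y=0$, it is at most $\ln2$. Hence $e^{\lambda Y_j}-j$ is a supermartingale until $Y_j$ first exceeds $n/10$. As $Y_0\le1$, optional stopping shows that this happens for some $j\le t$ with probability at most $(t+2)e^{-\lambda n/10}$.

The same argument applies to the number of agents with label $1/2$ in the first clique, sampled at times $j+1/2$. Its initial value is at most one. Synchronization requires one of the two counts to reach $n$. Thus $\mathbb P(T^*\le t)\le2(t+2)e^{-pn^2/300}$, and (3) gives (9).

Taking $n=\lfloor N/2\rfloor$ in (9) proves the claim at $p=1/N$. For the infimum, let $N$ be large and set $p_0:=13500\ln N/N^2$. There are three cases.

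- If $p\le p_0$, Lemma 4.5(2) gives $\Omega(N^4/\ln N)$.
- If $p_0<p\le N^{-1/2}$, take $n=\min\{\lfloor N/2\rfloor,\lfloor1/p\rfloor\}$. Then $pn^2\ge\min\{pN^2/9,1/(4p)\}\ge1500\ln N$, and (9) gives $\Omega(N^5)$.
- If $p>N^{-1/2}$, Lemma 4.5(1) gives $e^{\Omega(\sqrt N)}$. ∎

## VI. Conclusion

We have shown that, with a common threshold, binary vertex-triggering admits the same exponential submartingale on every connected undirected graph. It yields the worst-case synchronization time under the best choice of $p$, up to logarithmic factors. For $r\ge1/2$, it also identifies the star as the slowest such graph up to a polynomial factor, and it separates vertex-triggering from edge-triggering. We have not determined the exact exponent on undirected graphs when $r<1/2$ and $p<q^r$. The proof also does not cover agent-dependent thresholds, or components with one-way edges.

## Appendix: Proof of Lemma 4.5

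*Item 1.* Start the center at $0$ and the leaves at $j/(N-1)$, for $j=0,\dots,N-2$. The leaves keep their distinct labels until the center first sends a pulse.

For that pulse to occur at time $s$, we need $s\ge r$, and the center must receive no pulse during $(s-r,s)$. The undisturbed leaves toss at least $r(N-1)-1\ge rN-2$ coins in this interval, and all of them must be tails. The time $s$ is congruent to an initial label, so there are at most $N$ candidates per period. Thus $\mathbb P(T^*\le t)\le(t+1)Nq^{rN-2}$, and (3) applies.

*Item 2.* Start the first $\lfloor N/2\rfloor$ agents at $1/2$ and the others at $0$. Resolve ties to $0$. Until synchronization, the path consists of two blocks, which push their common boundary alternately at half-period intervals.

The pushes can be coupled with independent copies of a variable $\Gamma$, truncated only at an end of the path. If $r\ge1/2$, then $\Gamma$ is Bernoulli with parameter $p$. If $r<1/2$, then $\mathbb P(\Gamma\ge j)=p^j$. For $p\le1/2$, both cases satisfy $\mathbb E\Gamma\le1$ and $\operatorname{Var}\Gamma\le4p$.

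The alternating sum of these copies differs by at most one from a centered sum of independent variables. Synchronization by time $t$ requires a displacement of at least $\lfloor N/2\rfloor$ within $2t$ pushes. Kolmogorov's maximal inequality gives

$$\mathbb P(T^*\le t)\le\frac{8pt}{(\lfloor N/2\rfloor-1)^2},$$

and (3) applies.

*Item 3.* Start the root at $0$ and all other agents at some $\varepsilon\in(0,r)$. The root keeps its label. The leaves can acquire this label only through a pulse sent by the center at an integer time $j\ge1$.

Since $\varepsilon<r$, such a pulse requires that the center not be reset at time $j-\varepsilon$. For the first such pulse, all $N-2$ leaves must therefore toss tails at time $j-\varepsilon$. Thus $\mathbb P(T^*\le t)\le tq^{N-2}$, and (3) applies. ∎
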